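# Pseudo-Dunn Operators Without Potentials and the Osgood Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz pseudomonotone operator without zeros has local quasiconvex potentials if its derivative is symmetric on the hyperplanes orthogonal to it. We ask whether the pseudo-Dunn property can replace Lipschitz continuity, and show that in $\mathbb R^d$, $d\ge3$, it cannot. Let $\omega$ be a concave modulus with $\int_0^1d\delta/\omega(\delta)<\infty$. We construct a zero-free, locally $\omega$-continuous pseudo-Dunn operator which satisfies the symmetry condition at every point and in the sense of distributions. Yet it is orthogonal to no $C^1$ hypersurface and has a potential on no open set. Conversely, suppose that the integral diverges and $\omega(\delta)=O(\delta^\alpha)$ for some $\alpha>\frac12$. Then either form of the symmetry condition gives orthogonal hypersurfaces for zero-free, locally $\omega$-continuous operators, and local potentials for the pseudomonotone ones.

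## §1 Introduction

The pseudo-Dunn property is the hypothesis under which El Farouq [6] and, in a set-valued setting, [1, Theorem 3.4] prove convergence of the auxiliary problem method. An operator with the Dunn property is Lipschitz continuous. For the pseudo-Dunn property, [1, Lemma 3.6] gives an implication in the other direction: strongly pseudomonotone Lipschitz operators have it.

Lipschitz continuity allows one to recognize, from the derivative of $T$, when a variational inequality is locally a quasiconvex minimization problem. The test is the symmetry condition of Frobenius, which is called the Antonelli or Slutsky condition in demand theory. We ask:

*Is the symmetry test valid for pseudo-Dunn operators? If not, how much continuity does it need?*

The closest earlier results are sufficient conditions for integrability. Hurwicz and Uzawa [8] solved $\nabla u=p(\xi,u)$ for differentiable $p$, assuming symmetry and a bound on the derivative in the last variable. Simić [10] proved the Frobenius theorem for Lipschitz plane fields, and Hosoya [7] treated locally Lipschitz demand functions. Luzzatto, Türeli and War [9] gave criteria for continuous fields in terms of smooth approximations. L. Yao [11] proved the Frobenius theorem for log-Lipschitz fields of any rank that are involutive in the sense of distributions.

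For hyperplane fields we find the exact threshold among concave moduli that are $O(\delta^\alpha)$ for some $\alpha>\frac12$. It is Osgood's condition $\int_0^1d\delta/\omega(\delta)=\infty$.

In §3 we prove sufficiency. This covers, for instance, $\omega(\delta)\sim\delta\log(1/\delta)\log\log(1/\delta)$, which lies beyond the log-Lipschitz class.

In §4 we prove necessity. Non-Osgood fields can obviously lose uniqueness of integral hypersurfaces. We show that *existence* can fail at every point, even for pseudo-Dunn operators that are Hölder continuous of every order less than one. We also give an everywhere differentiable pseudo-Dunn operator which passes the test and has no global potential. We know of no earlier proof of these results.

The subdivision in §3 is modelled on Goursat's proof of Cauchy's theorem, and the commutator estimate there is of the type used in [4]. The collapsing of leaves in §4 reverses Denjoy's familiar blow-up. Merging integral surfaces of continuous plane fields also occur in [3].

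## §2 Preliminaries

Throughout, $d\ge3$ and $m=d-1$. The letter $C$ denotes constants that may change from line to line.

An operator $T$ has the *pseudo-Dunn property* with constant $t>0$ if
$$\langle T(x),x'-x\rangle\ge0\ \Longrightarrow\ \langle T(x'),x'-x\rangle\ge\tfrac1t|T(x')-T(x)|^2 .$$
Taking $x'=x$ in the set-valued version shows that such an operator is single-valued. Replacing the last term by $0$ defines *pseudomonotonicity*. Replacing it by $e|x'-x|^2$, $e>0$, defines *strong pseudomonotonicity*.

A function $f$ is a *potential* of $T$ on $U$ if, for $x,x'\in U$,
$$\langle T(x),x'-x\rangle>0\ \Longrightarrow\ f(x')>f(x).$$
Suppose that $U$ is open and convex, $f$ is continuous and $T$ has no zeros. Moving $x'$ slightly in the direction $T(x)$ shows that $\langle T(x),x'-x\rangle\ge0$ implies $f(x')\ge f(x)$. Hence $f$ is quasiconvex, and a solution of the variational inequality on a convex subset of $U$ minimizes $f$ on that subset.

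A *cycle* is a list $x_1,\dots,x_{N+1}=x_1$ with $\langle T(x_i),x_{i+1}-x_i\rangle>0$ for all $i$. The absence of cycles is cyclic quasimonotonicity [5]. A cycle in $U$ excludes every potential on $U$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. Thus $\omega(\delta)/\delta$ is nonincreasing. We call $T$ *locally $\omega$-continuous* if $|T(x)-T(x')|\le L\,\omega(|x-x'|)$ on each compact set, for some $L$.

We shall use two known results.

**Proposition 2.1** [12], [2, Chapter 2]. *Let $\frac12<\alpha<1$.*

(i) *If $f,g$ are $\alpha$-Hölder on an interval of length $\ell$ and $f$ vanishes at an endpoint, then $|\int f\,dg|\le C_\alpha[f]_\alpha[g]_\alpha\ell^{2\alpha}$, where $[\cdot]_\alpha$ is the Hölder seminorm.*

(ii) *Multiplication extends to a continuous bilinear map $C^\alpha_{loc}\times C^{\alpha-1}_{loc}\to C^{\alpha-1}_{loc}$. In particular, $u\,\partial_iv$ is a distribution depending continuously on $u,v\in C^\alpha_{loc}$.*

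**Proposition 2.2** (Osgood). *Let $g$ be absolutely continuous, $g(0)>0$ and $g'\ge-L\omega(|g|)$. As long as $g$ is positive, $\int_{g(t)}^{g(0)}d\delta/\omega(\delta)\le Lt$. If $\int_0^1d\delta/\omega(\delta)=\infty$, then $g$ remains positive.*

For an operator without zeros, the symmetry condition has two forms.

**(S)** For every $x$, the restriction of $T$ to the hyperplane $x+T(x)^\perp$ is differentiable at $x$. Its derivative $D_x$ satisfies $\langle D_xv,w\rangle=\langle D_xw,v\rangle$ for all $v,w\perp T(x)$.

**(W)** $T$ is locally Hölder of some order greater than $\frac12$, and the form $\vartheta=\sum T_i\,dx_i$ satisfies $\vartheta\wedge d\vartheta=0$ in the sense of distributions.

For differentiable $T$, condition (S) says that $\vartheta\wedge d\vartheta=0$ at every point.

Write points as $z=(\xi,\tau)\in\mathbb R^m\times\mathbb R$. Where $T_d>0$, write $T=T_d\cdot(-p,1)$. Condition (S) then says that the derivative of $p$ on the hyperplane has the form $(v,\langle p,v\rangle)\mapsto Bv$ with $B$ symmetric. For differentiable $p$ this matrix is
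$$B[p]_{ij}=\partial_ip_j+p_i\,\partial_\tau p_j .$$
Condition (W) implies
$$K_{ij}[p]:=\partial_ip_j-\partial_jp_i+p_i\partial_\tau p_j-p_j\partial_\tau p_i=0$$
in distributions. Indeed, multiplying $\vartheta$ by a function $c$ multiplies $\vartheta\wedge d\vartheta$ by $c^2$. This identity extends from smooth to Hölder data by mollification and Proposition 2.1, applied with a slightly smaller exponent.

A curve is *horizontal* if $\tau'=\langle p,\xi'\rangle$, and it is then a *lift* of its base curve $\xi(\cdot)$. A *closed transversal* is a closed $C^1$ curve with $\tau'>\langle p,\xi'\rangle$ everywhere. An *integral graph* over an open set is a $C^1$ solution of $\nabla u=p(\xi,u)$ on that set.

## §3 Integrability Results With the Osgood Condition

In this section we show that lifts of small squares close up, and then we build the potential from the resulting integral graphs. We work under the following hypothesis.

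**Assumption 1.**

(i) $\omega$ is a modulus with $\omega(\delta)\le C\delta^\alpha$ on $[0,1]$, where $\frac12<\alpha<1$.

(ii) $\int_0^1d\delta/\omega(\delta)=\infty$.

By Proposition 2.2, lifts for a locally $\omega$-continuous $p$ are unique and depend continuously on their starting point. The *gap* of a lifted loop is the distance between its two endpoints.

Two lemmas are needed. The first bounds from below a gap that is repeatedly divided by four and transported.

**Lemma 3.1.** *Under Assumption 1, let $A>0$ and $0<e_0\le1$, and define $e_{k+1}>0$ by*
$$\int_{e_{k+1}}^{e_k/4}\frac{d\delta}{\omega(\delta)}=A2^{-k}.$$
*Then $\inf_k4^ke_k>0$.*

Proof : Put $c=\log4$, $\gamma=1-\alpha$ and $g(u)=e^u\omega(e^{-u})$. Then $g$ is nondecreasing, $g(u)\le Ce^{\gamma u}$ for $u\ge0$, and $\int^\infty du/g=\infty$. Set
$$u_k=-\log e_k,\qquad I_k=[u_k+c,u_{k+1}],\qquad v_k=u_k-ck=u_0+\sum_{j<k}|I_j| .$$
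We have $\int_{I_k}du/g=A2^{-k}$, and we must show that $\{v_k\}$ is bounded. Let $I=\bigcup I_k$. Since $\gamma<\frac12$, we can fix $\varepsilon>0$ with $\gamma(c+\varepsilon)<\log2$.

First, $v_k\le\varepsilon k$ for infinitely many $k$. To see this, let $\mu(U)=|I\cap[u_0,U]|$. For $U\in[u_k,u_{k+1}]$,
$$U-u_0\le\mu(U)+c(k+1),\qquad \mu(U)\ge v_k-u_0 .$$
If $v_k>\varepsilon k$ for all large $k$, there are therefore $\theta,M>0$ with $\mu(U)\ge\theta(U-u_0)-M$ for all $U\ge u_0$. The superlevel sets of $1/g$ in $[u_0,\infty)$ are initial intervals. Integrating over the levels gives
$$2A=\int_I\frac{du}{g}\ge\theta\int_{u_0}^\infty\frac{du}{g}-\frac{M}{g(u_0)}=\infty,$$
which is absurd.

Now take a large $k$ with $v_k\le\varepsilon k$, and suppose that $|I\cap[u_k,\infty)|>1$. Consider the initial part of this set of measure one. Its intersection with $I_j$, $j\ge k$, lies below
$$c(j+1)+v_k+1\le(c+\varepsilon)j+c+1 .$$
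That intersection therefore has measure at most $C2^{-j}e^{\gamma(c+\varepsilon)j}$. The sum over $j\ge k$ is less than one when $k$ is large, a contradiction. Hence $v_j\le v_k+1$ for all $j$. □

The second lemma is the only place where symmetry is used.

**Lemma 3.2.** *Let Assumption 1 hold, let $p$ be locally $\omega$-continuous near $z_*$, and let $(-p,1)$ satisfy (S) or (W). Let $r_k\to0$, and let $z_k$ be joined to $z_*$ by a horizontal curve whose base has length $O(r_k)$. Then the lift from $z_k$ of the boundary of a coordinate square of side $r_k$ has gap $o(r_k^2)$.*

Proof : Write $r=r_k$.

*Case (S).* Follow the given curve from $z_*=(\xi_*,\tau_*)$ to $z_k$, and continue around the square. Along this curve put
$$\Theta=\tau-\tau_*-\langle p(z_*),\xi-\xi_*\rangle .$$
The point $(\xi,\tau-\Theta)$ lies on the hyperplane at $z_*$, so
$$p(z)=p(z_*)+B(\xi-\xi_*)+o(r)+O(|\Theta|^\alpha).\tag{1}$$
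Since $\Theta'=\langle p(z)-p(z_*),\xi'\rangle$, the maximum $\mu$ of $|\Theta|$ satisfies $\mu\le Cr(r+\mu^\alpha)$. Thus $\mu\le C(r^2+r^{1/(1-\alpha)})=O(r^2)$, and the last term of (1) is $o(r)$.

The gap equals $|\oint\langle p,d\xi\rangle|$. The affine part of (1) contributes zero because $B$ is symmetric, and the rest is $o(r^2)$.

*Case (W).* Let $\varepsilon=r^{1/(1-\alpha)}=o(r^2)$. A subscript $\varepsilon$ will denote convolution with a standard mollifier $\varphi_\varepsilon$. For smooth $u,v$,
$$\big(u_\varepsilon\,\partial_\tau v_\varepsilon-(u\,\partial_\tau v)_\varepsilon\big)(z)=\int\varphi_\varepsilon(z-z')\big(u_\varepsilon(z)-u(z')\big)\,\partial_\tau v(z')\,dz' .$$
Apply Proposition 2.1(i) on each vertical segment. The factor in front of $\partial_\tau v$ has Hölder seminorm at most $C\varepsilon^{-d}[u]_\alpha$. Hence the expression is bounded by $C[u]_\alpha[v]_\alpha\varepsilon^{2\alpha-1}$, and by approximation this also holds for $\alpha$-Hölder $u,v$. As $K_{ij}[p]=0$, we obtain near $z_*$
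$$|K_{ij}[p_\varepsilon]|\le C\varepsilon^{2\alpha-1},\qquad|p-p_\varepsilon|\le C\varepsilon/r,\qquad|\partial_\tau p_\varepsilon|\le C/r .$$
By Gronwall's inequality, the lifts of the square for $p$ and for $p_\varepsilon$ differ by $O(\varepsilon)$.

It remains to estimate the gap for $p_\varepsilon$. Let the square lie in the directions $i,j$. Let $u(a,b)$ be the height reached by lifting a step $a$ in direction $i$ and then a step $b$ in direction $j$. The function $E=\partial_au-p_{\varepsilon,i}$, with $p_\varepsilon$ evaluated on the graph of $u$, satisfies
$$E(a,0)=0,\qquad\partial_bE=K_{ij}[p_\varepsilon]+(\partial_\tau p_{\varepsilon,j})E .$$
Thus $|E|\le Cr\varepsilon^{2\alpha-1}$. Three edges of the graph of $u$ are horizontal, and the fourth is horizontal up to the error $E$. By Gronwall's inequality again, the gap is at most $Cr^2\varepsilon^{2\alpha-1}=C\varepsilon$. □

We can now prove the integrability theorem.

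**Theorem 3.3.** *Under Assumption 1, let $T$ be a zero-free, locally $\omega$-continuous operator on an open subset of $\mathbb R^d$ which satisfies (S) or (W). Then every point has a neighborhood filled by disjoint $C^1$ hypersurfaces orthogonal to $T$. If $T$ is also pseudomonotone, then it has a continuous quasiconvex potential near every point.*

Proof : Choose orthonormal coordinates with $T_d>0$ near the given point $(\xi^0,\tau^0)$. On a compact neighborhood, $p$ is bounded and $\omega$-continuous with some constant $L$. We take starting points close enough to $(\xi^0,\tau^0)$, and squares small enough, that all lifts below remain in this neighborhood.

Suppose that a coordinate square of side $r_0$, lifted from $z_0$, has gap at least $e_0\in(0,1]$. Put $r_k=2^{-k}r_0$, and define $e_k$ by Lemma 3.1 with $A=Lr_0$. We construct squares of side $r_k$ whose lifts from points $z_k$ have gap at least $e_k$.

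Given the $k$-th square, let $\mathsf a,\mathsf b$ be the steps of length $r_k/2$ along its sides, and let $\mathsf c=\mathsf a\mathsf b\mathsf a^{-1}\mathsf b^{-1}$. Lifts are unique, so a step followed by its inverse cancels. The boundary of the square factors as
$$\mathsf a^2\mathsf b^2\mathsf a^{-2}\mathsf b^{-2}=(\mathsf a\mathsf c\mathsf a^{-1})\;\mathsf c\;\big((\mathsf b\mathsf a)\mathsf c(\mathsf b\mathsf a)^{-1}\big)\;(\mathsf b\mathsf c\mathsf b^{-1}).$$
One of these four consecutive loops has gap at least $e_k/4$. Transport its two endpoints along its conjugating path, which has length at most $r_k$. The resulting points are the endpoints of a lift of $\mathsf c$, and we call the initial one $z_{k+1}$. By Proposition 2.2, their distance is at least $e_{k+1}$.

The points $z_k$ and $z_{k+1}$ are joined by a horizontal curve of base length at most $17r_k$. Hence $z_k$ converges to a point $z_*$, to which it is joined by a horizontal curve of base length $O(r_k)$. Lemma 3.2 gives $e_k=o(4^{-k})$, contrary to Lemma 3.1.

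So all small coordinate squares have gap zero. The local flows of the fields $\partial_i+p_i\partial_\tau$ therefore commute for equal positive times. By iteration they commute for commensurable times, and by continuity for all small times. Composing them from $(\xi^0,s)$ gives a continuous function $u(\xi,s)$ with
$$\nabla_\xi u=p(\xi,u),\qquad u(\xi^0,s)=s .$$
By uniqueness, $u$ is strictly increasing in $s$. Its graphs thus fill a neighborhood, on which $f(\xi,u(\xi,s))=s$ defines a continuous function.

Finally, let $T$ be pseudomonotone, and let $\langle T(x),x'-x\rangle>0$ with $x,x'$ in a small ball about $(\xi^0,\tau^0)$. On the segment $x_t=(\xi_t,\tau_t)$ from $x$ to $x'$ we have $\langle T(x_t),x'-x\rangle\ge0$. Hence $g(t)=\tau_t-u(\xi_t,f(x))$ satisfies
$$g(0)=0,\qquad g'(0)>0,\qquad g'\ge-C\omega(|g|).$$
Proposition 2.2 gives $g(1)>0$, that is, $f(x')>f(x)$. □

## §4 Nonintegrability Results Without the Osgood Condition

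In this section we first build a small symmetric field which has no integral graph over a given disc. Next we insert copies of it over a dense family of discs. A quadratic change of variable then turns the limit into a pseudo-Dunn operator.

**Assumption 2.** $\omega$ is a modulus with $\int_0^1d\delta/\omega(\delta)<\infty$.

We may decrease $\omega$ as long as Assumption 2 is preserved. Replace it first by $\min\{\omega(\delta),\delta^{1/2},\delta^{3/4}\}$. Then replace it by $\int\omega(\theta\delta)\varphi(\theta)\,d\theta$, where $\varphi$ is a smooth probability density supported in $[\frac12,1]$. The second change costs at most a factor of two. We may thus assume that $\omega$ is smooth on $(0,\infty)$ and
$$\omega(\delta)\le\min\{\delta^{1/2},\delta^{3/4}\},\qquad0\le\omega'(\delta)\le\omega(\delta)/\delta .\tag{2}$$
Note that $\delta/\omega(\delta)\le\int_0^\delta1/\omega\to0$ as $\delta\to0$.

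For $p:\mathbb R^2\times\mathbb R\to\mathbb R^2$, put
$$[p]_\omega=\sup_{\xi,\ \tau\ne\tau'}\frac{|p(\xi,\tau)-p(\xi,\tau')|}{\omega(|\tau-\tau'|)} .$$
We call $p$ *elementary* if it has the following properties.

- It is $1$-periodic in $\tau$ and vanishes for large $|\xi|$.
- It is differentiable everywhere and belongs to $W^{1,1}_{loc}$.
- It is smooth outside $\Sigma\times\mathbb R$, where $\Sigma$ is a finite union of circles.
- The matrix $B[p]$ is continuous and symmetric.

The basic field is obtained by letting leaves spiral around two holes. The spiralling leaves are collapsed as they approach the holes.

**Lemma 4.1.** *Under Assumption 2, let $D\subset\mathbb R^2$ be an open disc and $\varepsilon>0$. For every sufficiently small $h$ with $1/h\in\mathbb N$, there is an elementary field $q$, $h$-periodic in $\tau$ and vanishing for $\xi$ outside a compact subset of $D$, such that*

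(i) $\|q\|_\infty+[q]_\omega+\|B[q]\|_\infty\le\varepsilon$;

(ii) *$q$ has no integral graph over $D$;*

(iii) *$q$ has a closed transversal in $D\times(-h,h)$.*

Proof : Take open discs $D_1,D_2$ with disjoint closures contained in $D$. We first work over $D_1$.

*The ingredients.* Choose closed discs $H_\pm$ with centers $a_\pm$ and radius $\rho$, such that the concentric closed discs of radius $3\rho$ are disjoint and lie in $D_1$. Let $H=H_+\cup H_-$.

There is a smooth vector field $\beta$ on $\mathbb R^2\setminus\{a_\pm\}$ which has symmetric Jacobian, vanishes outside a compact subset of $D_1$, and has nonzero circulation around $a_+$. Indeed, in complex notation $\theta=\arg\frac{\xi-a_+}{\xi-a_-}$ has a single-valued branch off the segment $[a_-,a_+]$. Take $\beta=\nabla\theta$ near the segment and $\beta=\nabla(\psi\theta)$ off it, where $\psi\in C_c^\infty(D_1)$ equals one near the segment.

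Fix smooth $1$-periodic functions $F$ and $b$ with
$$F'\le1,\qquad F'=1\text{ on }[-\tfrac18,\tfrac58],\qquad b>0\text{ on }(-\tfrac18,\tfrac58),\qquad b=0\text{ on }[\tfrac58,\tfrac78].$$
Then $F'b=b$.

For $0<\lambda\le1$, Assumption 2 allows us to define $Y$ by
$$\int_0^{Y(t)}\frac{d\delta}{\omega(\delta)}=\lambda t\quad(t\ge0),\qquad Y(t)=0\quad(t<0).$$
By (2), $Y'=\lambda\omega(Y)\le Y^{3/4}$ and $0\le Y''\le Y^{1/2}$. In particular $Y\in C^2(\mathbb R)$.

Fix a smooth concave nondecreasing function $\sigma$ with $\sigma(t)=t$ for $t\le\frac12$ and $\sigma(t)=1$ for $t\ge2$. For $h\le\min\{1,Y(\rho)/2\}$ put
$$y(\xi)=h\,\sigma\big(Y(\operatorname{dist}(\xi,H))/h\big).$$
This function vanishes on $H$, is smooth and positive off $H$, and equals $h$ where $\operatorname{dist}(\xi,H)\ge\rho$. Its derivatives vanish unless $Y\le2h$, and in that case $Y\le2y$. Consequently
$$0\le y\le h,\qquad|\nabla y|\le2\lambda\omega(y),\qquad y+|\nabla y|+|\nabla^2y|\le Cy^{1/2}.\tag{3}$$
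Here and below, $C$ is independent of $\lambda$ and $h$.

*The field.* Put
$$G(\xi,s)=hs-(h-y(\xi))F(s).$$
Then $G_s\ge y$, with equality where $b>0$, and $G(\xi,s+1)=G(\xi,s)+h$. For $\xi\notin H$ the map $G(\xi,\cdot)$ is a diffeomorphism of $\mathbb R$, and we define
$$q_1(\xi,G(\xi,s))=\nabla_\xi G+G_s\,b(s)\beta(\xi)=F(s)\nabla y+y\,b(s)\beta .\tag{4}$$
Over $H$ we set $q_1=0$. Thus, off $H$, the equation $d\tau=\langle q_1,d\xi\rangle$ becomes $ds=b(s)\langle\beta,d\xi\rangle$.

Differentiating (4) along $\partial_i+b\beta_i\partial_s$ gives
$$B[q_1]_{ij}=F\,\partial_{ij}y+b\,(\beta_i\partial_jy+\beta_j\partial_iy)+y\,bb'\beta_i\beta_j+y\,b\,\partial_i\beta_j .$$
This matrix is symmetric, and $|q_1|+|B[q_1]|\le Cy^{1/2}$ by (3).

Since $Y$, $Y'$ and $Y''$ vanish at $0$, we have $|q_1|=o(\operatorname{dist}(\xi,H))$ uniformly in $\tau$. Hence $q_1$ is differentiable with derivative zero at every point over $H$, and $B[q_1]$ is continuous.

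By (4), the variation of $q_1(\xi,\cdot)$ over one period is bounded uniformly in $\xi$. Moreover $\partial_iq_{1,j}=B[q_1]_{ij}-q_{1,i}\partial_\tau q_{1,j}$. So $q_1$ is continuous, and smooth off two cylinders with locally integrable gradient. It therefore belongs to $W^{1,1}_{loc}$ and is elementary.

Let $\xi\notin H$, and consider two heights at distance $\delta$. Their labels $s$ differ by at most $\delta/y$. By (3) and (4), the values of $q_1$ differ by at most
$$C(|\nabla y|+y)\min\{1,\delta/y\}\le C\Big(\lambda+\frac h{\omega(h)}\Big)\omega(y)\min\{1,\delta/y\}\le C\Big(\lambda+\frac h{\omega(h)}\Big)\omega(\delta).$$

Construct $q_2$ in the same way over $D_2$, and put
$$q(\xi,\tau)=q_1(\xi,\tau)+q_2(\xi,\tau-h/2).$$
Choosing first $\lambda$ and then $h$ small proves (i).

*Proof of (ii).* Let $\Lambda$ be a primitive of $1/b$ on $(-\frac18,\frac58)$. It maps this interval onto $\mathbb R$, since $b$ is smooth and vanishes at the endpoints.

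Suppose that $u$ is an integral graph over $D$. It equals a constant $hs_0$ on the connected set $D\setminus(\overline D_1\cup\overline D_2)$. One of $s_0$ and $s_0-\frac12$ lies in $[0,\frac12]+\mathbb Z$. By periodicity and the symmetry between $q_1$ and $q_2$, we may assume $s_0\in[0,\frac12]$.

On the connected set $\Omega=D\setminus(H\cup\overline D_2)$, write $u(\xi)=G(\xi,s(\xi))$. Then $\nabla s=b(s)\beta$. Along any path in $\Omega$ starting where $s=s_0$, the change in $\Lambda(s)$ is the finite integral of $\beta$. Hence $s$ never leaves $(-\frac18,\frac58)$, and $\beta=\nabla(\Lambda\circ s)$ on $\Omega$. This contradicts the nonzero circulation around $a_+$.

*Proof of (iii).* Let $\xi(t)$, $0\le t\le1$, run around the circle $|\xi-a_+|=2\rho$, oriented so that $c=-\oint\langle\beta,d\xi\rangle>0$. Set
$$s(t)=\Lambda^{-1}\Big(ct+\int_0^t\langle\beta,\xi'\rangle\Big).$$
The curve $(\xi(t),hs(t))$ is smooth and closed. On it $y=h$, so $\tau'-\langle q,\xi'\rangle=hc\,b(s)>0$. □

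The next lemma spreads this obstruction over the whole space.

**Lemma 4.2.** *Under Assumption 2, for each $\eta>0$ there are elementary fields $p_n$ such that $\|p_n\|_\infty$, $[p_n]_\omega$ and $\|B[p_n]\|_\infty$ are at most $\eta$, and $p_n\to p$ and $B[p_n]\to B$ uniformly. The limit $p$ has no integral graph over any nonempty open set, and it has a closed transversal in every nonempty open subset of $\mathbb R^3$.*

Proof : Let $\{U_n\times J_n\}_{n\ge1}$ be a base of $\mathbb R^2\times\mathbb R$ consisting of products of discs and intervals. Start with $p_0=0$.

Given $p_{n-1}$, choose a disc $D^n$ whose closure lies in $U_n$ and avoids the exceptional circles of $p_{n-1}$. Over a slightly larger disc, $p_{n-1}$ is smooth, periodic in $\tau$, and has symmetric $B[p_{n-1}]$. The classical Frobenius theorem gives a smooth function $\Psi$ with
$$\nabla_\xi\Psi=p_{n-1}(\xi,\Psi),\qquad\Psi_s>0,\qquad\Psi(\xi,s+1)=\Psi(\xi,s)+1,$$
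and with $\Psi=s$ at the center of $D^n$. After shrinking $D^n$, there is an open interval $J$ with $\Psi(D^n\times J)\subset J_n$.

Take $q$ from Lemma 4.1 for the disc $D^n$, and define
$$p_n(\xi,\Psi(\xi,s))=\nabla_\xi\Psi+\Psi_s\,q(\xi,s)\qquad(\xi\in D^n).$$
Elsewhere put $p_n=p_{n-1}$. The diffeomorphism $(\xi,s)\mapsto(\xi,\Psi)$ carries integral graphs and closed transversals of $q$ to those of $p_n$, and conversely. At corresponding points,
$$p_n-p_{n-1}=\Psi_sq,$$
$$B[p_n]-B[p_{n-1}]=q\otimes\nabla_\xi\Psi_s+\nabla_\xi\Psi_s\otimes q+\Psi_{ss}\,q\otimes q+\Psi_sB[q].$$
Hence $p_n$ is elementary. The derivatives of $\Psi$, and $1/\Psi_s$, are bounded on $D^n\times\mathbb R$. So the quantity
$$\Delta_n=\|p_n-p_{n-1}\|_\infty+[p_n-p_{n-1}]_\omega+\|B[p_n]-B[p_{n-1}]\|_\infty$$
can be made arbitrarily small by the choice of $q$.

The field $p_n$ has no integral graph over $D^n$. For small $h$, a translate of the curve in Lemma 4.1(iii) by a multiple of $h$ lies in $D^n\times J$. Thus $p_n$ has a closed transversal in $U_n\times J_n$.

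Both properties persist for all continuous $1$-periodic fields within some uniform distance $\varepsilon_n>0$ of $p_n$. For the transversal this follows from compactness. For the first property, suppose that a sequence of such fields converges uniformly to $p_n$ and has integral graphs over $D^n$. Translate these graphs by integers so that their central values lie in $[0,1]$. They are uniformly Lipschitz, so a subsequence converges uniformly. The equation shows that the gradients converge uniformly too. The limit is an integral graph of $p_n$ over $D^n$, which is impossible.

We now require $\Delta_n\le2^{-n}\min\{\eta,\varepsilon_1,\dots,\varepsilon_{n-1}\}$ at step $n$. Then the stated bounds and limits hold, and $\|p-p_n\|_\infty<\varepsilon_n$ for every $n$. Every nonempty open subset of $\mathbb R^2$ contains some $D^n$, and every nonempty open subset of $\mathbb R^3$ contains some $U_n\times J_n$. The assertions follow. □

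We come to the main result. The operator $(\xi,\tau)\mapsto(\xi,1)$ appearing in it has the Dunn property and is the gradient of the convex function $\frac12|\xi|^2+\tau$.

**Theorem 4.3.** *Under Assumption 2, let $d\ge3$ and $0<\eta\le\frac14$. There is an operator $T:\mathbb R^d\to\mathbb R^d$ with $|T(\xi,\tau)-(\xi,1)|\le\eta$ and the following properties.*

(i) *$T$ is zero-free and locally $\omega$-continuous. It has the pseudo-Dunn property with constant $\frac92$, and it is strongly pseudomonotone on every bounded set.*

(ii) *$T$ satisfies (W), and it satisfies (S) with $D_x$ depending continuously on $x$.*

(iii) *No nonempty $C^1$ hypersurface is orthogonal to $T$.*

(iv) *Every nonempty open set contains a cycle. Hence $T$ has a potential on no such set.*

Proof : Take $p_n$, $p$ and $B$ from Lemma 4.2. Extend them to $\mathbb R^m\times\mathbb R$ independently of $\xi_3,\dots,\xi_m$, with the new components equal to zero. Define
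$$T(\xi,\tau)=\big(\xi-p(\xi,\tau+\tfrac12|\xi|^2),\,1\big).\tag{5}$$

We first estimate the increments of $p$. Let $z=(\xi,s)$, $z'=(\xi+v,s')$ and $\Theta=|s'-s-\langle p(z),v\rangle|$. We claim that
$$|p(z')-p(z)|\le\eta|v|+\eta\,\omega(\Theta+\eta|v|^2),\tag{6}$$
$$|p(z')-p(z)-B(z)v|\le|v|\sup_{|w-z|\le2|v|}|B(w)-B(z)|+\eta\,\omega(\Theta+\eta|v|^2).\tag{7}$$
By uniform convergence, it suffices to prove them for $p_n$ and $B[p_n]$. By Peano's theorem, the segment $\xi+tv$, $0\le t\le1$, has a lift from $z$. Since $p_n$ is differentiable everywhere, its derivative along this lift is $B[p_n]v$. The lift therefore stays within $2|v|$ of $z$, and ends at a height within $\eta|v|^2$ of $s+\langle p_n(z),v\rangle$. Moving vertically from its endpoint to $z'$ and using $[p_n]_\omega\le\eta$ gives (6) and (7).

(i) Local $\omega$-continuity follows from (6), and $T_d=1$. Let $x=(\xi,\tau)$ and $x'=(\xi+v,\tau')$. Let $z,z'$ be the points at which $p$ is evaluated in (5), and put $a=\langle T(x),x'-x\rangle$. Direct calculation gives
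$$s'-s-\langle p(z),v\rangle=a+\tfrac12|v|^2.\tag{8}$$
Suppose that $a\ge0$, and put $R^2=a+|v|^2$. By (2), (6) and (8), $|p(z')-p(z)|\le2\eta R\le R/2$. Hence
$$\langle T(x'),x'-x\rangle=R^2-\langle p(z')-p(z),v\rangle\ge\tfrac12R^2,\qquad|T(x')-T(x)|\le\tfrac32R .$$
This is the pseudo-Dunn property with constant $\frac92$. On a bounded set, $a$ is bounded and $|\tau'-\tau|\le a+C|v|$. Thus $|x'-x|^2\le CR^2$, which proves strong pseudomonotonicity.

(ii) On the hyperplane $a=0$ we have $\Theta=\frac12|v|^2$. By (2), (7) and the continuity of $B$,
$$T(x')-T(x)=\big((I-B(z))v,\,0\big)+o(|v|).$$
As $B$ is symmetric, this proves (S) with a continuous derivative.

To prove (W), define $T_n$ from $p_n$ by (5). It is differentiable and satisfies (S), so its form $\vartheta_n$ has $\vartheta_n\wedge d\vartheta_n=0$ pointwise. Also $T_n\in W^{1,1}_{loc}\cap C^{3/4}_{loc}$. Its mollifications converge in both $W^{1,1}_{loc}$ and $C^{2/3}_{loc}$, so the pointwise and distributional products agree. Thus $T_n$ satisfies (W).

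By (6), the $T_n$ are bounded in $C^{3/4}_{loc}$. Since they converge uniformly, they converge to $T$ in $C^{2/3}_{loc}$. Proposition 2.1(ii) now gives (W) for $T$.

(iii) A hypersurface orthogonal to $T$ is locally a graph $\tau=u(\xi)-\frac12|\xi|^2$ with $\nabla u=p(\xi,u)$. Fixing $\xi_3,\dots,\xi_m$ gives an integral graph over an open subset of $\mathbb R^2$, contrary to Lemma 4.2.

(iv) If $(\xi(t),s(t))$ is a closed transversal of $p$, then $x(t)=(\xi(t),s(t)-\frac12|\xi(t)|^2)$ satisfies
$$\langle T(x(t)),x'(t)\rangle=s'-\langle p,\xi'\rangle>0 .$$
By Lemma 4.2, every nonempty open set contains such a curve, with $\xi_3,\dots,\xi_m$ constant. The points of a sufficiently fine partition of it form a cycle. □

Taking $\omega(\delta)\sim\delta\log^2(1/\delta)$ makes $T$ locally Hölder continuous of every order less than one. If only a global obstruction is wanted, $T$ can also be made differentiable.

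**Corollary 4.4.** *Under Assumption 2, for $d\ge3$ there is an everywhere Fréchet differentiable operator on $\mathbb R^d$ which has properties (i) and (ii) of Theorem 4.3 and has a cycle.*

Proof : In (5), use the field $q$ of Lemma 4.1 with $\varepsilon=\frac14$. The proofs of (i) and (ii) apply with $p_n=p=q$, and Lemma 4.1(iii) supplies the cycle. □

This field $q$ is differentiable and satisfies the symmetry condition everywhere, yet $\nabla u=q(\xi,u)$ has no solution on $D$ for any initial value. Hence the bound on the derivative in the last variable cannot be dropped from the existence theorem of [8].

Combining the two sections answers the question of §1.

**Corollary 4.5.** *Let $d\ge3$, and let $\omega$ be a modulus with $\omega(\delta)=O(\delta^\alpha)$ as $\delta\to0$ for some $\alpha>\frac12$. The following are equivalent.*

(a) $\int_0^1d\delta/\omega(\delta)=\infty$.

(b) *Every zero-free, locally $\omega$-continuous operator on $\mathbb R^d$ satisfying (S) or (W) has an orthogonal $C^1$ hypersurface through each point.*

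(c) *Every zero-free, locally $\omega$-continuous pseudo-Dunn operator on $\mathbb R^d$ satisfying (S) or (W) has a continuous quasiconvex potential near each point.*

Proof : Pseudo-Dunn operators are pseudomonotone, so (a) implies (b) and (c) by Theorem 3.3. If (a) fails, Theorem 4.3 contradicts both (b) and (c). □
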